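# Estimating Graphical Models from Multiple High Dimensional Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Gaussian graphical model in dimension $d$ from $n$ subjects. Each subject is observed for $T$ steps of a stationary vector autoregression whose transition matrix is unknown and unstructured. Existing guarantees deteriorate as the autoregression mixes more slowly. We show that mixing is not needed. The cost of dependence is a local quantity $\tau$: the largest factor by which the past reduces the variance of one coordinate once the other current coordinates are known. For identically distributed subjects with $s$ nonzero entries per column of the precision matrix, and under mild size conditions, the minimax entrywise rate is

$$\sqrt{\frac{\tau\log d}{nT}}+\frac{\tau s(\log d+s/n)}{nT},$$

up to one logarithmic factor in the second term. No bound on the mixing time or the condition number is assumed. The term $s/n$ has no counterpart for independent data, and it shows that many short series can be more informative than one long series. The upper bounds extend to subjects with different dynamics and smoothly varying graphs.

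## 1 Introduction

The conditional independence graph of a Gaussian vector with covariance matrix $\Sigma$ is the support of $\Omega=\Sigma^{-1}$. For $N$ independent observations its estimation is well understood. If $\Omega$ is well conditioned and has $s$ nonzero entries per column, the minimax entrywise rate is $\sqrt{\log d/N}+s\log d/N$ (Ren et al., 2015). The graph can also be recovered with no bound on the condition number (Misra et al., 2020; Kelner et al., 2020).

Brain imaging data are dependent in time and come from many subjects. Qiu, Han, Liu and Caffo (2016) modelled each subject by a stationary vector autoregression (VAR) with an unstructured transition matrix $A$. They asked how much can be gained by pooling subjects and how much is lost to dependence. Their bound involves the factor $\|\Sigma\|_2/(1-\|A\|_2)$. Other analyses of dependent data also impose a global condition, through functional dependence measures (Chen et al., 2013), a bounded spectral density (Basu and Michailidis, 2015), or a prescribed decay of correlations (Shu and Nan, 2019; Zhai et al., 2026). These arguments first show that the sample covariance matrix is close to $\Sigma$. A single slow mode can make that false.

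Two lines of research avoid mixing conditions. In system identification the target is $A$, and the regression errors are martingale differences (Simchowitz et al., 2018; Tu et al., 2022). An unstructured $A$, however, cannot be estimated when $nT\ll d$. In learning from Glauber dynamics, the update rule is determined by the graphical model (Bresler et al., 2018; Shen et al., 2026; Tirukkonda and Dasarathy, 2026). Jayakumar et al. (2024) showed in a related setting that metastable states of reversible chains have nearly correct single-site conditional laws. None of these results covers unknown, dense and nonreversible dynamics.

In this paper we determine the cost of dependence in the model of Qiu et al. (2016). The effective sample size for $\Omega$ is $nT/\tau$, and $\tau$ can equal 2 while the mixing time is arbitrarily large. We give an estimator that attains the corresponding rate with no eigenvalue condition, together with lower bounds for each term of the rate. Slow modes leave one trace, a term $\tau s^2/(n^2T)$, which is absorbed by the other terms once $n\ge s$. We also show that the polynomial time estimator of Qiu et al. satisfies a bound free of $\|A\|_2$ and $\|\Sigma\|_2$.

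The upper bound rests on two facts. First, each nodewise regression residual is the sum of a forward and a backward martingale difference. This is a discrete, nonreversible relative of the decomposition of Lyons and Zheng (1988). Secondly, the volume spanned by a stationary Gaussian sequence grows at most polynomially in its length, whatever its spectrum. This removes the condition number from self-normalized martingale bounds.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 The Model and Method

We write $\|\cdot\|_q$ for vector norms and the matrix norms they induce, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|v\|_0$ for the number of nonzero entries. The $j$-th coordinate vector is $e_j$, and $v_{-j}$ is $v$ without its $j$-th entry. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Throughout, $d\ge2$.

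### 2.1 Model

Subjects $i=1,\dots,n$ are independent and carry labels $u_i\in[0,1]$. Subject $i$ is observed at times $t=1,\dots,T$ of the centered stationary process

$$x_{it}=A_ix_{i,t-1}+\epsilon_{it},\qquad \epsilon_{it}\sim N_d(0,\Psi_i),\qquad t\in\mathbb Z. \tag{2.1}$$

The innovation $\epsilon_{it}$ is independent of the past, and $\Psi_i$ is positive definite. The stationary covariance matrix is $\Sigma_i=\Sigma(u_i)$, and $\Omega_i=\Sigma_i^{-1}$. The target is $\Omega=\Sigma(u_0)^{-1}$, with columns $\omega_1,\dots,\omega_d$. We use the scale-free loss

$$\mathcal L(\widehat\Omega,\Omega)=\max_{j,k}\frac{|\widehat\Omega_{jk}-\Omega_{jk}|}{\sqrt{\Omega_{jj}\Omega_{kk}}}.$$

The *local dependence* of coordinate $j$ in subject $i$ is

$$\tau_{ij}=\frac{\operatorname{Var}(x_{itj}\mid x_{it,-j})}{\operatorname{Var}(x_{itj}\mid x_{it,-j},\,x_{i,t-1})}=\frac{(\Psi_i^{-1})_{jj}}{(\Omega_i)_{jj}}\ \ge 1. \tag{2.2}$$

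It equals 1 for independent observations. It is at most $(\Sigma_i)_{jj}/\lambda_{\min}(\Psi_i)$, so bounded variances and uniformly nondegenerate innovations keep it bounded, whatever $A_i$ is.

### 2.2 Method

For a bandwidth $h$, let $W=\{i:|u_i-u_0|\le h\}$, $n_h=|W|$ and $N=n_hT$. With the uniform kernel, the smoothed covariance matrix is

$$S=\frac1N\sum_{i\in W}\sum_{t=1}^Tx_{it}x_{it}^{\mathsf T}.$$

We estimate each column under a sparsity constraint and then correct the bias:

$$\theta_j\in\operatorname*{argmin}_{\|\theta\|_0\le s}\Big\{\tfrac12\theta^{\mathsf T}S\theta-e_j^{\mathsf T}\theta\Big\},\qquad 
\widehat\Omega_{jk}=e_k^{\mathsf T}\theta_j+e_j^{\mathsf T}\theta_k-\theta_j^{\mathsf T}S\theta_k. \tag{2.3}$$

The quadratic loss is that of Liu and Luo (2015), and the correction is that of Janková and van de Geer (2015). Neither step uses the dynamics or $\tau$.

The search in (2.3) takes time $d^{O(s)}$. We therefore also analyze the estimator of Qiu et al. (2016), which applies CLIME (Cai et al., 2011) to $S$:

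$$\widetilde\Omega\in\operatorname*{argmin}_{\Theta}\sum_{j,k}|\Theta_{jk}|\quad\text{subject to }\|S\Theta-I\|_{\max}\le\lambda. \tag{2.4}$$

## 3 Theoretical Properties

We use three assumptions.

**(A1)** Each column of $\Omega$ has at most $s$ nonzero entries.

**(A2)** $\tau_{ij}\le\tau$ for all $i\in W$ and all $j$.

**(A3)** $\{(\Omega-\Omega_i)\Sigma_i(\Omega-\Omega_i)\}_{jj}\le b^2\Omega_{jj}$ for all $i\in W$ and all $j$.

Assumption **(A3)** measures the variation of the model within the window. It holds with $b=0$ when the subjects share a covariance matrix, even if their dynamics differ.

The first lemma explains why mixing is unnecessary. We suppress the subject index.

**Lemma 3.1.** *Let $x_t$ follow (2.1) with covariance matrix $\Sigma$, and fix $j$. The residual $z_t=e_j^{\mathsf T}\Sigma^{-1}x_t$ can be written as $z_t=\xi_t+\eta_t$, where both terms are linear functions of $(x_{t-1},x_t)$ with variance at most $(\Psi^{-1})_{jj}$, and*

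1. *$\xi_t$ is independent of $(x_{t,-j},x_{t-1},x_{t-2},\dots)$;*
2. *$\eta_t$ is independent of $(x_t,x_{t+1},\dots)$.*

*In particular, $\operatorname{Cov}(z_1,\dots,z_T)\preceq4(\Psi^{-1})_{jj}I_T$.*

The residuals are thus weakly dependent even when the coordinates are nearly constant in time. The regressors can still be badly behaved, and $S$ need not be close to $\Omega^{-1}$. We therefore state the key inequality in the random norm defined by $S$.

Fix $\delta\in(0,1/2]$, and let $\ell=\log(d/\delta)$ and $\ell_N=\log(dN/\delta)$. Let $R=\max_{i\in W,k}(\Sigma_i)_{kk}(\Omega_i)_{kk}$ be the largest variance inflation factor. Let $H\ge1$ be the least number such that $\Gamma_i\preceq H\Gamma_{i'}$ for all $i,i'\in W$, where $\Gamma_i$ is the covariance matrix of $(x_{i1},\dots,x_{iT})$. Define

$$\Lambda=\min\Big\{\ell+\log R,\ \ s\ell_N,\ \ \Big(1+\frac s{n_h}\Big)\ell_N+\log H\Big\},$$

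$$\bar b=b\sqrt{1+\frac{\ell}{n_h}},\qquad \gamma=\bar b+\sqrt{\frac{\tau s\Lambda}N}.$$

We always have $\Lambda\le s\ell_N$, so no bound on $R$ or $H$ is required.

**Lemma 3.2.** *Suppose that **(A1)**–**(A3)** hold and $\gamma\le c$. With probability at least $1-\delta$, for all $j,k$ and all $v$ with $\|v\|_0\le2s$,*

$$|\omega_j^{\mathsf T}S\omega_k-\Omega_{jk}|\le C\big(\bar b+\sqrt{\tau\ell/N}\big)\sqrt{\Omega_{jj}\Omega_{kk}}, \tag{3.1}$$

$$|\omega_j^{\mathsf T}Sv-v_j|\le C\gamma\sqrt{\Omega_{jj}\,v^{\mathsf T}Sv},\qquad |v_j|\le5\sqrt{\Omega_{jj}\,v^{\mathsf T}Sv}. \tag{3.2}$$

This leads to the main upper bound.

**Theorem 3.3.** *Under the conditions of Lemma 3.2, with probability at least $1-\delta$ the estimator (2.3) exists and satisfies*

$$\mathcal L(\widehat\Omega,\Omega)\le C\left(\bar b+\sqrt{\frac{\tau\ell}N}+\frac{\tau s\Lambda}N\right). \tag{3.3}$$

*Suppose also that every edge has $|\Omega_{jk}|\ge\kappa\sqrt{\Omega_{jj}\Omega_{kk}}$ for some $\kappa\in(0,1]$, and that the right side of (3.3) is at most $\kappa/4$. Then, on the same event, the edges are exactly the pairs $j\ne k$ with $|\widehat\Omega_{jk}|>(\kappa/2)(\widehat\Omega_{jj}\widehat\Omega_{kk})^{1/2}$.*

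When $b=0$, the graph is therefore recovered once $N\ge C\tau(\ell/\kappa^2+s\Lambda/\kappa)$.

For smoothly varying models, suppose that $u_i=i/n$ and that **(A3)** holds with $b=Lh$. Take $h=\max\{(\tau\ell/(L^2nT))^{1/3},\ell/n\}$ and assume $h\le1$. Then $n_h\ge nh/2$, and (3.3) is of order at most

$$\Big(\frac{L\tau\ell}{nT}\Big)^{1/3}+\frac{L\ell}n+\frac{\tau s\Lambda}{nhT}.$$

Qiu et al. (2016) obtained the exponent $1/3$ for independent observations. Here it holds at every mixing time.

We next show that the two stochastic terms in (3.3) are necessary. Let $\mathcal P(s,\tau)$ be the class of models in which all $n$ subjects share one pair $(A,\Psi)$ satisfying **(A1)** and **(A2)**. In this class $b=0$, $H=1$ and $N=nT$.

**Theorem 3.4.** *Let $2\le\tau\le T$. Every estimator $\check\Omega$ satisfies $\sup_{\mathcal P(s,\tau)}\mathbb P\{\mathcal L(\check\Omega,\Omega)\ge cr\}\ge1/3$ in each of the following cases.*

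*(i) If $d\ge C$, $2\le s\le d^{1/3}$ and $N\ge\tau s\log d$, one can take*

$$r=\sqrt{\frac{\tau\log d}N}+\frac{\tau s\log d}N.$$

*This remains true in the subclass with $R\le3$.*

*(ii) If $Cn\log N\le s\le\min(d,N)$, one can take*

$$r=\min\Big\{1,\frac{\tau s^2}{nN}\Big\}.$$

To compare the two theorems, assume the conditions of part (i) and let $N$ be at most polynomial in $d$. Up to constants and truncation at 1, the minimax rate lies between

$$\sqrt{\frac{\tau\log d}N}+\frac{\tau s}N\Big(\log d+\frac sn\Big)\qquad\text{and}\qquad\sqrt{\frac{\tau\log d}N}+\frac{\tau s}N\Big(1+\frac sn\Big)\log d .$$

There are three consequences. First, if $n\ge s$, the rate is exactly that of $nT/\tau$ independent observations. Secondly, the same is true for every $n$ over the subclass in which $R$ is at most polynomial in $d$. Thirdly, without either condition the number of subjects matters beyond the product $nT$. With one subject, $\tau=2$ and $s=d$, accurate estimation requires $T$ of order at least $d^2$, whereas order $d$ independent observations suffice. Tu et al. (2022) found a transition in the number of trajectories for a different problem, out-of-sample prediction in regression.

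The last result concerns the linear program (2.4).

**Theorem 3.5.** *Suppose that **(A2)** and **(A3)** hold with $b\le1/2$. Let $M=\|\Omega\|_1$ and $\sigma^2=\max_{i\in W,k}(\Sigma_i)_{kk}$. If*

$$\lambda\ge C\sigma\sqrt{M(1+\ell/n_h)}\,\big(\bar b+\sqrt{\tau\ell/N}\big),$$

*then $\|\widetilde\Omega-\Omega\|_{\max}\le2M\lambda$ with probability at least $1-\delta$.*

When $M$ and $\sigma$ are bounded, $b=0$ and $n_h\ge\ell$, this gives the rate $\sqrt{\tau\ell/N}$ in polynomial time. The construction for Theorem 3.4(i) with $s=2$ has bounded $M$ and $\sigma$, so this rate is optimal.

## 4 Examples

In both examples the subjects share one model.

### 4.1 Auto-correlation and Cross-correlation

Let $\Psi=I$ and let $A$ be symmetric with $\|A\|_2<1$. Then $\Omega=I-A^2$, and the local dependence of coordinate $j$ is $1/(1-\|Ae_j\|_2^2)$. The column norms of $A$ thus take the place of its spectral norm.

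Qiu et al. (2016) examined diagonal and banded transition matrices. For $A=\rho I$ we get $\tau=1/(1-\rho^2)$. This loss is real: Theorem 3.4(i) is proved by perturbing such a model.

For the band $A_{jk}=\rho I(|j-k|=1)$ we get $\tau\le2$ for all $|\rho|\le1/2$. At $\rho=1/2$, both $\|\Sigma\|_2$ and $1/(1-\|A\|_2)$ are of order $d^2$. The earlier bound is then informative only if $nT\gg d^8\log d$. Here $s=3$, $\kappa\ge1/3$ and $R\le Cd^2$, so Theorem 3.3 recovers the graph once $nT\ge C\ell$.

### 4.2 Dense and Nonreversible Dynamics

Let $P$ be the random walk matrix of a regular graph of bounded degree. Set $\Omega=I-(1-\varepsilon)P$ with $0<\varepsilon\le1/2$, and $\Psi=I/2$. For every orthogonal matrix $O$, the transition matrix

$$A=(\Sigma-\Psi)^{1/2}O\,\Sigma^{-1/2}$$

has stationary covariance matrix $\Sigma=\Omega^{-1}$ and $\tau=2$.

Theorem 3.3 recovers the graph from $O(\ell)$ observations, uniformly in $O$ and $\varepsilon$. For $O=I$ the relaxation time is of order $1/\varepsilon$, which is unrestricted. If the graph is an expander and $\varepsilon\ge1/d$, then $M$ and $\sigma$ are bounded and Theorem 3.5 also applies.

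## 5 Discussion

In a stationary VAR, the difficulty of estimating the contemporaneous graph is governed by the local dependence (2.2). The graph can be learned in regimes where neither the covariance matrix nor the transition matrix can be estimated.

Several limitations remain. When $n<s$ and $R$ is unrestricted, the upper and lower bounds differ by a logarithmic factor in the second term. The improvement from $s$ to $s/n_h$ in $\Lambda$ requires the laws of the subjects to be comparable, although only through $\log H$. The estimator that needs no eigenvalue condition runs in polynomial time only for bounded $s$. Finally, Lemma 3.1 uses stationarity and the Markov property of the observed vector, so hidden slow variables are not covered.

## A Proof of Lemma 3.1

Let $\xi_t=e_j^{\mathsf T}\Psi^{-1}\epsilon_t$ and $\eta_t=z_t-\xi_t$. Both $\xi_t$ and $z_t$ have covariance $e_j$ with $x_t$. Hence $\xi_t$ is uncorrelated with $x_{t,-j}$, and it is also uncorrelated with the past. The difference $\eta_t$ is uncorrelated with $x_t$ and with all later innovations. Joint Gaussianity gives both independence claims.

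Since $\eta_t$ is independent of $z_t$, we have $\operatorname{Var}\eta_t+\operatorname{Var}z_t=\operatorname{Var}\xi_t=(\Psi^{-1})_{jj}$. The independence claims also show that each of $(\xi_t)$ and $(\eta_t)$ is an independent sequence. The covariance bound follows from the triangle inequality in $L^2$. $\square$

## B Proof of Lemma 3.2

We use three published inequalities.

**(F1)** (Laurent and Massart, 2000.) If $g\sim N(0,Q)$, then with probability at least $1-2e^{-x}$,

$$\big|\|g\|_2^2-\operatorname{tr}Q\big|\le2\sqrt{x\|Q\|_2\operatorname{tr}Q}+2x\|Q\|_2.$$

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $a_r$ be $\mathcal F_{r-1}$-measurable vectors. Let $\zeta_r$ be $\mathcal F_r$-measurable and, given $\mathcal F_{r-1}$, centered Gaussian with variance at most $\nu$. Let $V\succ0$ be $\mathcal F_0$-measurable, and put $\bar V=V+\sum_ra_ra_r^{\mathsf T}$. With probability at least $1-\delta'$, for all $v$,

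$$\Big(\sum_r\zeta_ra_r^{\mathsf T}v\Big)^2\le\nu\,v^{\mathsf T}\bar Vv\,\log\frac{\det\bar V}{\delta'^2\det V}.$$

**(F3)** (Carbery and Wright, 2001.) If $p$ is a polynomial of degree at most $k$ in jointly Gaussian variables and $\mathbb Ep^2>0$, then $\mathbb P\{|p|\le\varepsilon(\mathbb Ep^2)^{1/2}\}\le Ck\varepsilon^{1/k}$.

A deterministic $V$ in (F2) introduces the condition number. The next lemma lets us use the first few observations as $V$ instead.

**Lemma B.1.** *Let $y_{it}\in\mathbb R^m$ consist of a fixed set of $m$ coordinates of $x_{it}$, for $n$ subjects following (2.1), and let $N=nT\ge m$. Put $G=\sum_{i}\sum_{t=1}^Ty_{it}y_{it}^{\mathsf T}$. Let $(k,H')$ be either $(m,1)$ or $(\lceil m/n\rceil,H)$. There are deterministic integers $0\le k_i\le\min(k,T)$ with sum $m$ such that $V=\sum_i\sum_{t=1}^{k_i}y_{it}y_{it}^{\mathsf T}$ satisfies, with probability at least $1-\delta'$,*

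$$\log\frac{\det G}{\det V}\le Ck\{m\log(2N)+\log(2/\delta')\}+2m\log H'.$$

*The same holds if $V$ uses the last $k_i$ observations of each subject.*

*Proof.* Let $I=(I_1,\dots,I_n)$ be subsets of $\{1,\dots,T\}$ of total size $m$, and call $(|I_1|,\dots,|I_n|)$ the type of $I$. Let $D_I(y)$ be the determinant with rows $y_{it}$, $t\in I_i$. By the Cauchy–Binet formula, $\det G=\sum_ID_I(y)^2$.

*Step 1: complex moments.* Let $w=(y+\sqrt{-1}\,y')/\sqrt2$, where $y'$ is an independent copy of $y$, and put $q_I=\mathbb E|D_I(w)|^2$. Write $D_I(y)=\langle\mathbf T,g^{\otimes m}\rangle$, with $g$ standard normal in $\mathbb R^{m^2}$ and $\mathbf T$ a symmetric tensor. Then $q_I=m!\|\mathbf T\|^2$.

By Wick's formula, $\mathbb ED_I(y)^2$ is a sum over $(2m-1)!!\le2^mm!$ pairings. Each term is the squared norm of an $r$-fold partial trace of $\mathbf T$ with $r\le m/2$, and so is at most $m^{2r}\|\mathbf T\|^2$. Exactly $m!$ terms have $r=0$. Therefore

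$$q_I\le\mathbb ED_I(y)^2\le(2m)^mq_I. \tag{B.1}$$

In the original coordinates, $q_I=m!\langle\mathbf T_0,Q^{\otimes m}\mathbf T_0\rangle$, where $\mathbf T_0$ is a fixed symmetric tensor and $Q$ is the covariance matrix of the entries. Thus $q_I$ is increasing in $Q$ and homogeneous of degree $m$.

*Step 2: moving observations to the start.* Let $I^0$ have the same type $(k_i)$ as $I$, with $I_i^0=\{1,\dots,k_i\}$. We claim that

$$q_I\le T^{\sum_ik_i(k_i-1)}q_{I^0}. \tag{B.2}$$

Each $q_I$ is continuous in the autocovariances. Approximating the spectral integrals by finite sums, we may assume in this step and the next that

$$w_{it}=\sum_\alpha z_\alpha^t\,c_{i\alpha}\,\zeta_{i\alpha}.$$

Here $|z_\alpha|=1$, the $c_{i\alpha}\in\mathbb C^m$ are fixed, and the $\zeta_{i\alpha}$ are independent standard complex normal variables. Expand $D_I(w)$ by the Cauchy–Binet formula. Distinct square-free monomials in the $\zeta_{i\alpha}$ are orthonormal, so

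$$q_I=\sum_{|J_1|=k_1,\dots,|J_n|=k_n}\big|\det(c_{i\alpha})_{i\le n,\,\alpha\in J_i}\big|^2\prod_i\big|\det(z_\alpha^t)_{t\in I_i,\,\alpha\in J_i}\big|^2. \tag{B.3}$$

Let $I_i=\{t_1<\dots<t_{k_i}\}$. By the bialternant formula, the last determinant equals the corresponding determinant for $I_i^0$ times a Schur polynomial in the $z_\alpha$. This polynomial has nonnegative coefficients with sum $\prod_{a<a'}(t_{a'}-t_a)/(a'-a)\le T^{k_i(k_i-1)/2}$ (Macdonald, 1995, Chapter I). This proves (B.2) term by term.

For $(k,H')=(m,1)$, take the type of an $I$ that maximizes $q_I$. Then

$$\sum_Iq_I\le N^mT^{m^2}q_{I^0}. \tag{B.4}$$

*Step 3: balancing the subjects.* For the second choice of $(k,H')$, fix a type $(k_i)$ whose entries differ by at most one. Suppose first that all subjects have the same law, so that $c_{i\alpha}=c_\alpha$. Only disjoint sets $J_i$ contribute to (B.3), and the first factor depends only on their union. Summing the second factor over all $I$ of the appropriate type gives $\prod_i\operatorname{vol}(J_i)^2$. Here $\operatorname{vol}(J)$ is the volume spanned by the vectors $\phi_\alpha=(z_\alpha^t)_{t\le T}$, $\alpha\in J$, and $\operatorname{vol}(\emptyset)=1$.

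Fix the union, and take an ordered partition of it with positive product. Suppose that $|J_1|\ge|J_2|+2$. Let $P_1$ and $P_2$ be the orthogonal projections on the two spans, and let $(\phi^*_\alpha)$ be the dual basis of $(\phi_\alpha)_{\alpha\in J_1}$ in the first span. Then

$$\sum_{\alpha\in J_1}\|\phi_\alpha^*\|_2\,\|(I-P_2)\phi_\alpha\|_2\ge\operatorname{tr}\{(I-P_2)P_1\}\ge|J_1|-|J_2|\ge1.$$

Moving $\alpha$ from $J_1$ to $J_2$ multiplies $\operatorname{vol}(J_1)\operatorname{vol}(J_2)$ by the corresponding summand, and some summand is at least $1/m$. Repeatedly moving an element from a largest part to a smallest part balances the partition in at most $m$ moves. Relabelling the parts then gives the type $(k_i)$.

There are at most $n^m$ ordered partitions, and at most $T^m$ sets $I$ of a given type. With (B.2) this gives $\sum_Iq_I\le(nm^2)^mT^{mk}q_{I^0}$. For unequal laws, compare every subject with the first. By Step 1 this changes each $q_I$ by a factor between $H^{-m}$ and $H^m$. Hence

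$$\sum_Iq_I\le H^{2m}(nm^2)^mT^{mk}q_{I^0}. \tag{B.5}$$

*Step 4: from moments to probabilities.* Let $D=D_{I^0}(y)$, so that $\det V=D^2$. The observations have a joint density, so $D\ne0$ almost surely. By (B.1), (B.4) and (B.5),

$$\mathbb E\det G\le(2N)^{Cmk}H'^{2m}\,\mathbb ED^2.$$

By Markov's inequality, $\det G\le(2/\delta')\mathbb E\det G$ with probability at least $1-\delta'/2$.

Let $M_i$ be the conditional expectation of $D^2$ given the first $i$ subjects. Given the first $i-1$ subjects, $M_i$ is a nonnegative polynomial of degree at most $2k$ with mean $M_{i-1}$. By (F3), the conditional probability that $(M_{i-1}/M_i)^{1/(4k)}$ exceeds $x$ is at most $Ck/x^2$. Its conditional mean is therefore at most $Ck$. The ratio equals 1 when $k_i=0$, and at most $m$ subjects have $k_i>0$. Thus

$$\mathbb E\,(\mathbb ED^2/D^2)^{1/(4k)}\le(Ck)^m.$$

Markov's inequality now gives $\log(\mathbb ED^2/D^2)\le4k\{m\log(Ck)+\log(2/\delta')\}$ with probability at least $1-\delta'/2$. Combining the two bounds proves the claim. By stationarity, $\det V$ has the same law when the last observations are used. $\square$

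*Proof of Lemma 3.2.* The statement is invariant under rescaling the coordinates, so assume $\Omega_{jj}=1$ for all $j$. Let $X$ be the $N\times d$ data matrix. On $\mathbb R^N$ we use $\langle f,g\rangle=f^{\mathsf T}g/N$ and the associated norm $\|\cdot\|$. Let $z_j\in\mathbb R^N$ have entries $e_j^{\mathsf T}\Omega_ix_{it}$.

*Step 1: the residuals.* By **(A3)**, each entry of $X\omega_j-z_j$ has variance at most $b^2$. Its covariance with the corresponding entry of $z_k$ is $\Omega_{jk}-(\Omega_i)_{jk}$. Hence

$$|\Omega_{jk}-(\Omega_i)_{jk}|\le b\sqrt{(\Omega_i)_{kk}}.$$

As $b\le1/2$, the case $j=k$ gives $1/2\le(\Omega_i)_{kk}\le2$. In particular, $(\Psi_i^{-1})_{kk}\le2\tau$ and $(\Sigma_i)_{kk}\le2R$.

The covariance matrix of $X\omega_j-z_j$ has trace at most $Nb^2$. Because subjects are independent, its norm is at most $Tb^2$. The covariance matrix of $z_j\pm z_k$ has trace at most $8N$, and by Lemma 3.1 its norm is at most $32\tau$. Apply (F1), polarization and a union bound, noting that $\tau\ell\le N$. With probability at least $1-\delta/2$, for all $j,k$,

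$$\|X\omega_j-z_j\|\le C\bar b,\qquad|\langle z_j,z_k\rangle-\Omega_{jk}|\le C\big(b+\sqrt{\tau\ell/N}\big). \tag{B.6}$$

These bounds imply (3.1).

*Step 2: residuals against the other coordinates.* We show that with probability at least $1-\delta/2$,

$$|\langle z_j,Xv\rangle|\le C\sqrt{\tau s\Lambda/N}\,\big(\|Xv\|+\|v\|_\infty\big) \tag{B.7}$$

for all $j$ and all $v$ with $v_j=0$ and $\|v\|_0\le3s$.

Let $m=\min(3s,d-1)$. The condition $\gamma\le c$ ensures $m\le N$. Fix $j$ and a set of $m$ coordinates that excludes $j$, and let $y_{it}$ and $G$ be as in Lemma B.1. A union bound over these choices lets us work at level $\delta'=c\delta d^{-m-1}$, for which $\log(1/\delta')\le Cs\ell$. Split the entries of $z_j$ as $\xi_{it}+\eta_{it}$ by Lemma 3.1.

For the forward terms, fix integers $k_i$ and first reveal all $x_{it}$ with $t\le k_i$. Visit the remaining pairs $(i,t)$ subject by subject in increasing time, revealing $x_{it,-j}$ before $x_{itj}$. By Lemma 3.1, (F2) applies to the pairs $(y_{it},\xi_{it})$ with $\nu=2\tau$.

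For the backward terms, first reveal all $x_{it}$ with $t>T-k_i$. Visit the remaining pairs in decreasing time within each subject, revealing $x_{it}$ before $x_{i,t-1}$. Then (F2) applies to the pairs $(y_{it},\eta_{it})$ with the same $\nu$.

If the first term attains the minimum in $\Lambda$, take $k_i=0$ and $V=(N/m)I_m$. Then $v^{\mathsf T}\bar Vv\le N(\|Xv\|^2+\|v\|_\infty^2)$. By Markov's inequality, $\operatorname{tr}(X^{\mathsf T}X)\le8NdR/\delta$ with probability at least $1-\delta/4$. On that event, for every set of coordinates,

$$\log\frac{\det\bar V}{\det V}\le m\log\Big(1+\frac{\operatorname{tr}G}N\Big)\le Cs(\ell+\log R).$$

This gives (B.7).

Otherwise, take $k_i$ and $V$ from the corresponding case of Lemma B.1. Use the first observations for the forward terms and the last observations for the backward terms. Then $\bar V=G$ and $\log(\det G/\det V)\le Cs\Lambda$. It remains to bound the $m$ terms omitted from each martingale. By (F1), their noise variables have sum of squares at most $C\tau\{m+\log(1/\delta')\}$. By the Cauchy–Schwarz inequality they contribute at most $C(\tau s\ell\,v^{\mathsf T}Gv)^{1/2}$ to $z_j^{\mathsf T}Xv$. Again (B.7) follows.

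*Step 3: arbitrary sparse directions.* Let $\gamma'=C\gamma$, and choose $c$ so that $\gamma'\le1/10$. By (B.6) and (B.7), we have $|\|X\omega_j\|^2-1|\le\gamma'$, and

$$|\langle X\omega_j,Xv'\rangle|\le\gamma'(\|Xv'\|+\|v'\|_\infty)\quad\text{whenever }v'_j=0,\ \|v'\|_0\le3s.$$

For $\|v\|_0\le2s$, apply this to $v'=v-v_j\omega_j$. Since $\|X\omega_j\|\le2$ and $\|\omega_j\|_\infty\le1$,

$$|\langle X\omega_j,Xv\rangle-v_j|\le\gamma'(\|Xv\|+5\|v\|_\infty). \tag{B.8}$$

Choosing $j$ with $|v_j|=\|v\|_\infty$ gives $\|v\|_\infty\le2.1\|Xv\|+\|v\|_\infty/2$. Hence $\|v\|_\infty\le5\|Xv\|$. Substituting this into (B.8) proves (3.2). $\square$

## C Proof of Theorem 3.3

The estimator is equivariant under rescaling, so we keep the normalization and notation above. We work on the event of Lemma 3.2. By (3.2), every principal submatrix of $S$ of size at most $s$ is positive definite, so $\theta_j$ exists.

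Put $\Delta_j=\theta_j-\omega_j$, which has at most $2s$ nonzero entries. Comparing the objective at $\theta_j$ and at $\omega_j$ gives

$$\tfrac12\|X\Delta_j\|^2\le e_j^{\mathsf T}\Delta_j-\omega_j^{\mathsf T}S\Delta_j\le C\gamma\|X\Delta_j\|.$$

Thus $\|X\Delta_j\|\le C\gamma$. Expanding (2.3),

$$\widehat\Omega_{jk}-\Omega_{jk}=(\Omega_{jk}-\omega_j^{\mathsf T}S\omega_k)+(e_k-S\omega_k)^{\mathsf T}\Delta_j+(e_j-S\omega_j)^{\mathsf T}\Delta_k-\Delta_j^{\mathsf T}S\Delta_k.$$

The first term is bounded by (3.1). Each of the other three has absolute value at most $C\gamma^2$, by (3.2) and the Cauchy–Schwarz inequality. This proves (3.3).

If the loss is at most $\kappa/4$, the threshold lies in $[3\kappa/8,5\kappa/8]$. Non-edges have $|\widehat\Omega_{jk}|\le\kappa/4$, and edges have $|\widehat\Omega_{jk}|\ge3\kappa/4$. $\square$

## D Proof of Theorem 3.4

In each part we construct two mixtures of models in $\mathcal P(s,\tau)$ at total variation distance at most $1/3$. Any test between them then errs with probability at least $1/3$ under some model.

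### D.1 Part (i)

We embed a random star, as used by Ren et al. (2015), in a slowly driven system. Let $\rho^2=(\tau-1)/(\tau+1)$ and $\psi=1-\rho^2$. Let $x_{t1}$ and the coordinates of $w_t\in\mathbb R^{d-1}$ be independent stationary AR(1) processes with coefficient $\rho$ and unit variance. For a vector $a=(a_2,\dots,a_d)$ with $\|a\|_2\le1$, define the stationary processes

$$y_t=\rho y_{t-1}+\psi x_{t1},\qquad x_{t,-1}=ay_t+w_t.$$

Then $x_{t,-1}-\rho x_{t-1,-1}-\psi ax_{t1}$ is the innovation of $w_t$. So $x_t$ is a VAR(1), with $(\Psi^{-1})_{11}=(1+\psi^2\|a\|_2^2)/\psi$ and $(\Psi^{-1})_{kk}=1/\psi$ for $k\ge2$.

Direct calculation gives $\operatorname{Cov}(y_t,x_{t1})=1$ and $\operatorname{Var}y_t=1+\rho^2$. Given $x_{t1}$, the vector $x_{t,-1}$ therefore has law $N(ax_{t1},I+\rho^2aa^{\mathsf T})$. With $D=1+\rho^2\|a\|_2^2$,

$$\Omega_{11}=1+\|a\|_2^2/D,\qquad\Omega_{1k}=-a_k/D,\qquad\Omega_{-1,-1}=I-\rho^2aa^{\mathsf T}/D.$$

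Since $\psi^2\le1/D$ and $\Omega_{kk}\ge1/(1+\rho^2)$, every local dependence is at most $(1+\rho^2)/\psi=\tau$. Also $R\le3$.

The null model has $a=0$, so $\Omega=I$. Under the alternative, $a$ equals $a_*=\{\tau\log d/(240N)\}^{1/2}$ on a uniformly random set of $s-1$ coordinates and vanishes elsewhere. Then $\|a\|_2\le1$, **(A1)** holds, and

$$\|\Omega-I\|_{\max}\ge\tfrac12\max\{a_*,(s-1)a_*^2\}.$$

All diagonal entries are at most 2. An estimator with loss below $cr$ therefore distinguishes the two hypotheses.

Reveal the processes $(x_{it1},y_{it})$, whose law does not depend on $a$. Given these processes, the problem is a Gaussian mean shift. The null expectation of the product of the likelihood ratios for $a$ and $a'$ is $\exp(Q\,a^{\mathsf T}a')$, where

$$Q=\sum_i\Big(y_{i1}^2+\psi\sum_{t=2}^Tx_{it1}^2\Big),\qquad\mathbb EQ\le n(2+2T/\tau)\le4N/\tau.$$

With probability at least $0.9$ we have $Qa_*^2\le(\log d)/6$. The overlap of two independent supports is hypergeometric, and its moment generating function is at most the binomial one. On this event the conditional chi-square divergence satisfies

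$$1+\chi^2\le\Big(1+\frac{s\,d^{1/6}}{d-1}\Big)^s\le\exp(2d^{-1/6}).$$

For large $d$, the total variation distance is at most $0.2$. $\square$

### D.2 Part (ii)

We construct two scalar processes whose spectra differ appreciably only at very low frequencies, and then hide those frequencies behind slow covariates. The mechanism is related to the inconsistency of least squares under repeated explosive roots (Phillips and Magdalinos, 2013), but all processes here are stationary.

Let $m=\lfloor s/(8n)\rfloor$, $p=m+1$ and $\Delta=m/(4eT)$. Then $T\ge8m$, and $m\ge C\log N$ with $C$ as large as we need. Let $B$ be the backshift operator.

*Step 1: two scalar autoregressions.* Put $\rho_0=(1-1/\tau)^{1/2}$. For $\rho<1$ close to 1, let

$$a(z)=\Delta^{-m}(1-\rho_0z)(1-\rho z)^m=\sum_{k=0}^pa_kz^k.$$

By the Fejér–Riesz theorem there is a real polynomial $\beta$ of degree $p$, with no zeros in the closed unit disc, such that $|\beta|^2=|a|^2+1$ on the unit circle. With $g_t$ standard white noise, model 0 is $a(B)o_t=g_t$ and model 1 is $\beta(B)o_t=g_t$.

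Jensen's formula and comparison of the highest Fourier coefficients give

$$\beta_0^2=a_0^2e^J,\qquad\beta_p^2=a_p^2e^{-J},\qquad J=\frac1{2\pi}\int_{-\pi}^\pi\log\big(1+|a(e^{\sqrt{-1}\,\theta})|^{-2}\big)\,d\theta.$$

If $1-\rho\le\Delta/8$, then $|a|\le2^{-m}$ for $|\theta|\le\Delta/8$. Hence $J\ge cm\Delta\ge cm^2/T$.

Let $\pi_\nu$ be the reciprocal of $\operatorname{Var}(o_t\mid o_{t-1},\dots,o_{t-p+1})$ under model $\nu$. The Durbin–Levinson recursion gives

$$\pi_0=a_0^2-a_p^2,\qquad\pi_1=\beta_0^2-\beta_p^2\ge\pi_0+a_0^2J.$$

Moreover, $\beta_0^2/\pi_1\le a_0^2/\pi_0=1/(1-\rho_0^2\rho^{2m})<\tau$, and $a_0^2/\pi_0\to\tau$ as $\rho\to1$. For $\rho$ close to 1, therefore,

$$\pi_1/\pi_0\ge1+c\tau m^2/T. \tag{D.1}$$

*Step 2: differencing makes the models indistinguishable.* Let $C_\nu$ be the covariance matrix of $T-m$ consecutive values of $(1-B)^{2m}o_t$. These are Toeplitz matrices with symbols

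$$f_0=\frac{|1-z|^{4m}}{|a|^2},\qquad f_1=\frac{|1-z|^{4m}}{|a|^2+1}.$$

By dominated convergence both matrices have limits as $\rho\to1$. At $\rho=1$, using $1-\rho_0\ge1/(2\tau)$,

$$f_0\ge\tfrac14\Delta^{2m}|1-z|^{2m},\qquad0\le f_0-f_1\le\frac{|1-z|^{4m}}{|a|^4}\le16\tau^4\Delta^{4m}.$$

The first $T$ coefficients of $(1-z)^{-m}$ have sum $\binom{T+m-1}m\le(2eT/m)^m=(2\Delta)^{-m}$. By Young's inequality, every polynomial $V$ of degree less than $T$ satisfies $\|(1-z)^mV\|\ge(2\Delta)^m\|V\|$ in the Euclidean norm of the coefficients. Thus $C_0\succeq4^{m-1}\Delta^{4m}I$, and

$$0\preceq C_0-C_1\preceq64\,\tau^44^{-m}C_0.$$

By Pinsker's inequality, the total variation distance for $n$ independent copies is at most $C\sqrt N\tau^44^{-m}$. This is below $1/20$, because $\tau\le N$ and $m\ge C\log N$. Fix $\rho<1$ such that the distance is below $1/10$ and (D.1) holds.

*Step 3: a nondegenerate VAR.* Under model 0, define the stationary process $r_t\in\mathbb R^p$ by

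$$a_0r_{t1}=-\sum_{k=1}^pa_kr_{t-1,k}+g_{t1},\qquad r_{tk}=r_{t-1,k-1}+\varepsilon g_{tk}\quad(k\ge2),$$

where the $g_{tk}$ are independent standard normal variables. Under model 1, replace $a$ by $\beta$. As $\varepsilon\to0$, $r_t$ converges in $L^2$ to $(o_t,\dots,o_{t-p+1})$. The first diagonal entry of the precision matrix tends to $\pi_\nu$, and the local dependence of the first coordinate tends to a number below $\tau$.

Put $v_t=(1-B)^{2m}r_t$ for $2m<t\le T$. An invertible linear map, which does not depend on $\nu$, takes these vectors to

$$v_{2m+1},\qquad(v_{t1})_{t>2m+1},\qquad\big(\varepsilon^{-1}(v_{tk}-v_{t-1,k-1})\big)_{k\ge2,\ t>2m+1}.$$

The first two groups converge to the $T-m$ variables of Step 2. The third group equals $((1-B)^{2m}g_{tk})$. It is independent of those limits, and its law does not depend on $\nu$. The limiting Gaussian laws are nondegenerate, so the total variation distance converges to that of Step 2.

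Fix $\varepsilon>0$ so small that this distance is below $1/10$ and the first coordinate has local dependence below $\tau$. From now on, $\pi_\nu$ denotes the first diagonal precision entry of $r_t$. For small $\varepsilon$, (D.1) still holds with a smaller $c$.

*Step 4: hiding the low frequencies.* Let $y_t\in\mathbb R^{2mn}$ be independent of $r$ and consist of independent stationary planar oscillators

$$y_t^{(q,l)}=\sqrt{1-\varepsilon'^2}\,\operatorname{Rot}(l\vartheta)\,y_{t-1}^{(q,l)}+\varepsilon'g_t^{(q,l)},\qquad q\le n,\ l\le m.$$

Here $\operatorname{Rot}$ denotes a rotation and $g_t^{(q,l)}$ is standard planar white noise. Each subject is an independent copy of $(r_t+Ky_t,\ y_t)$. The matrix $K$ is common to all subjects, and its prior has independent $N(0,\varsigma^2)$ entries. For each $K$ the process is a nondegenerate VAR(1). The change of variables fixes $e_1$, so the first diagonal entries of $\Omega$ and $\Psi^{-1}$ are those of $r_t$.

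Condition on the $N\times2mn$ matrix $Y$ with rows $y_{it}$, and let $U$ be its column space. Split the observed series for each coordinate of $r+Ky$ into its components in $U$ and $U^\perp$. The components in $U^\perp$ do not involve $K$. Given them, the components in $U$ are Gaussian and contain independent noise that is nondegenerate on $U$ and has scale $\varsigma$. As $\varsigma\to\infty$, the distance between the two mixtures therefore tends to the distance between the laws of the projections of $r$ on $U^\perp$. The latter is a continuous function of $U$.

When $\varepsilon'=0$, view each oscillator as a complex number. For each $l$, the $n\times n$ matrix of initial values $y_{i0}^{(q,l)}$ is almost surely invertible. For small $\vartheta>0$, the space $U$ is then the direct sum over subjects of the kernel of $\prod_{l\le m}\{1-2\cos(l\vartheta)B+B^2\}$. As $\vartheta\to0$ this filter tends to $(1-B)^{2m}$. In that limit, the projections on $U^\perp$ are equivalent to the differenced series of Step 3.

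Choose $\vartheta$ small, then $\varepsilon'>0$ small, then $\varsigma$ large. By bounded convergence, the two mixtures are at distance at most $0.2$. Finally, restrict $K$ to a compact set of prior probability at least $0.99$. This raises the distance to at most $0.22$.

*Step 5: enforcing **(A2)** and creating an edge.* For every coordinate except the first, append a copy perturbed by independent white noise of variance $\varepsilon''^2$. This adds $\varepsilon''^{-2}$ to that coordinate's diagonal entries of both $\Omega$ and $\Psi^{-1}$. The copy has local dependence 1, and the entries for the first coordinate do not change. For small $\varepsilon''$, uniformly in $\nu$ and $K$, all the other coordinates have local dependence at most $2\le\tau$.

Append one more independent white noise, with precision $\pi_0$. Replace it and the first coordinate by their sum and difference divided by $\sqrt2$, and call these coordinates 1 and 2. Both have local dependence at most $\tau$, and

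$$\Omega_{11}=\Omega_{22}=\frac{\pi_\nu+\pi_0}2,\qquad\Omega_{12}=\frac{\pi_\nu-\pi_0}2.$$

We have used $2m+2+4mn\le s$ coordinates. Fill the remaining coordinates with independent white noise. All the models now lie in $\mathcal P(s,\tau)$. The operations in this step do not depend on $\nu$ or $K$, so they do not increase the total variation distance.

Consider the test that chooses model 1 when $\check\Omega_{12}>(\pi_1-\pi_0)/4$. If it errs, then by (D.1),

$$\mathcal L(\check\Omega,\Omega)\ge\frac{\pi_1-\pi_0}{2(\pi_1+\pi_0)}\ge c\min\Big\{1,\frac{\tau m^2}T\Big\}\ge c\min\Big\{1,\frac{\tau s^2}{nN}\Big\}.\qquad\square$$

## E Proof of Theorem 3.5

We use the notation of Appendix B in the original scale, where $\Omega_{jj}\le M$. Write

$$(S\Omega-I)_{kj}=\{\langle Xe_k,z_j\rangle-I_{kj}\}+\langle Xe_k,X\omega_j-z_j\rangle.$$

The first term has mean zero. For one subject, write the two series in it as $Ug$ and $U'g$ with $g$ standard normal. Then $\|U\|_F^2\le T\sigma^2$, and Lemma 3.1 gives $\|U'\|_2^2\le8\tau M$. The matrix of the quadratic form thus has Frobenius norm at most $F=\sigma\sqrt{8\tau MT}$.

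For the sum over subjects, the matrix is block diagonal, with Frobenius norm at most $\sqrt{n_h}F$ and operator norm at most $F$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a union bound, the first term is at most $CF(\sqrt{n_h\ell}+\ell)/N$ in absolute value for all $j,k$, with probability at least $1-\delta/2$.

By (F1), with the same probability, $\|Xe_k\|\le C\sigma\sqrt{1+\ell/n_h}$ and $\|X\omega_j-z_j\|\le C\sqrt M\,\bar b$ for all $j,k$. These bounds control the second term. Hence $\|S\Omega-I\|_{\max}\le\lambda$ with probability at least $1-\delta$.

On this event $\Omega$ is feasible in (2.4). The program separates by columns, so $\|\widetilde\Omega\|_1\le M$. The result follows from

$$\widetilde\Omega-\Omega=\Omega(S\widetilde\Omega-I)-(S\Omega-I)^{\mathsf T}\widetilde\Omega.\qquad\square$$
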